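# Confidence bands for the backward heat equation: a normal limit on the square for almost all cut-offs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study uniform inference for the initial state of the heat equation from noisy observations on a regular grid. Bissantz and Holzmann proved pointwise asymptotic normality of the spectral cut-off estimator on an interval. We determine limit laws for its maximal deviation. On the interval, with Dirichlet boundary conditions and errors of finite variance, the standardized maximal deviation has a Rayleigh limit. Our main result concerns the square, with Dirichlet or periodic boundary conditions. If the cut-off runs through a certain set of density one among the distinct eigenvalues, and the errors satisfy $E\epsilon^2\log(2+|\epsilon|)<\infty$, then the maximal deviation is itself asymptotically normal. The proof shows that, for these eigenvalues, the supremum norm of every eigenfunction is almost additive over small blocks of frequencies. Under a Hölder-type source condition we obtain shrinking confidence bands with asymptotically exact coverage.

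## 1. Introduction

In a statistical inverse problem, a function $\theta$ has to be recovered from noisy values of $K\theta$, where $K$ is an operator without a bounded inverse. The backward heat equation is the standard severely ill-posed example. Here $\theta$ is an initial temperature, $K\theta$ is the temperature at a later time, and the singular values of $K$ decay exponentially.

Bissantz and Holzmann [6] constructed pointwise confidence intervals for this problem. Their theorem 1 gives asymptotic normality of the spectral cut-off estimator at a fixed point, provided that no single observation has a dominant weight. They verified this condition on the unit interval when the number of terms is at most a certain multiple of $\log n$. Statements about the shape of $\theta$ require confidence bands, and hence the distribution of the maximal deviation of the estimator.

For mildly ill-posed convolution models this distribution is asymptotically of Gumbel type, in one dimension [5] and in several [13], as in the classical theorem of Bickel and Rosenblatt [4]. For density deconvolution on the line with errors of Gaussian type, van Es and Gugushvili [16] found a Rayleigh limit. Bands based on Gaussian approximation, the bootstrap or concentration inequalities are available for several ill-posed models [1, 8, 10], but these methods do not identify a limit law.

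The aim of this paper is to find the limit law for the heat equation on the interval and on the square. On the interval it is again the Rayleigh law. On the square, for almost all cut-offs $L$ and under a logarithmic moment condition on the errors, it is the *normal* law. In units of the standard deviation of the estimator, the maximal deviation then has size
$$(\log L)^{(\log 2)/4+o(1)},$$
whereas Gumbel theory would suggest $(\log L)^{1/2}$. Moreover, the critical value is asymptotically the same for the whole square and for any fixed subsquare.

The reason is arithmetic. The stochastic error is dominated by a single eigenspace, whose frequencies are the lattice points on a circle. For Gaussian errors and periodic boundary conditions this dominant part is an arithmetic random wave [11]. We are not aware of an earlier limit theorem for the maximum of these waves.

Bombieri and Bourgain [7] showed that, for most circles, the lattice points satisfy no non-trivial additive relation of a fixed length; see [2] for approximate relations. We borrow from [7] the idea of isolating one Gaussian prime in a relation, and apply it to relations of growing length. We combine this with the use of high powers in Bohr's proof of Kronecker's theorem [9, chapter XXIII]. It follows that many independent parts of the wave come close to their maxima at a common point.

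Section 2 introduces the model and treats the interval. Section 3 contains the main theorem and its proof. In section 4 we bound the bias and construct the bands, and section 5 discusses the scope of the results.

## 2. Inverse regression for the heat equation

### 2.1. Model and estimator

Let $d\in\{1,2\}$, and let $K\theta$ be the solution at time $T_0>0$ of the heat equation on $[0,1]^d$ with initial value $\theta$. We observe
$$Y_z=(K\theta)(z)+\epsilon_z,\qquad z\in\{(i-\tfrac12)/m:\ i=1,\dots,m\}^d,$$
so that the sample size is $n=m^d$. The errors are independent copies of a variable $\epsilon$ with mean zero and variance $\sigma^2\in(0,\infty)$. We consider two boundary conditions, with the following orthonormal eigenbases.

**(D)** Dirichlet conditions: the functions $\prod_{i}\sqrt2\sin(\pi k_ix_i)$, $k\in\{1,2,\dots\}^d$. We put $\tau=\pi^2T_0$.

**(P)** Periodic conditions: the constant $1$ and the functions $\sqrt2\cos(2\pi k\cdot x)$, $\sqrt2\sin(2\pi k\cdot x)$, with one $k$ from each pair $\pm k\in\mathbb Z^d\setminus\{0\}$. We put $\tau=4\pi^2T_0$.

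Case (P) is periodic deconvolution with a Gaussian kernel. Let $\Phi_l$ be the set of basis functions with $|k|^2=l$. Then $K\phi=e^{-\tau l}\phi$ for $\phi\in\Phi_l$, and the spectral cut-off estimator is
$$\hat\theta_n(x)=\sum_{l\le L}e^{\tau l}\sum_{\phi\in\Phi_l}\Big(\frac1n\sum_z\phi(z)Y_z\Big)\phi(x).$$
The retained basis functions are orthonormal on the design if $\sqrt L<m$ in case (D), and if $2\sqrt L<m$ in case (P). We then have
$$\hat\theta_n-E\hat\theta_n=\frac{\sigma}{\sqrt n}\sum_{l\le L}e^{\tau l}\sum_{\phi\in\Phi_l}\xi_\phi\,\phi,\qquad \xi_\phi=\frac1{\sigma\sqrt n}\sum_z\phi(z)\epsilon_z,\tag{1}$$
where the $\xi_\phi$ are uncorrelated and have variance one. Throughout, $c$ and $C$ denote positive constants whose values may change.

### 2.2. The interval

We begin with the example treated in [6]. Let $d=1$ in case (D), let $L=M^2$, and write the variance of $\hat\theta_n(x)$ as $\sigma^2S_n^2(x)$, where
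$$S_n^2(x)=\frac2n\sum_{j=1}^Me^{2\tau j^2}\sin^2(j\pi x).$$

**Theorem 1.** *Suppose that $M\to\infty$ and $M<n$. Then $(\hat\theta_n(x)-E\hat\theta_n(x))/(\sigma S_n(x))\to N(0,1)$ in distribution for each $x\in(0,1)$. For every interval $I\subset(0,1)$ of positive length and every $u\ge0$,*
$$P\Big(\sup_{x\in I}\frac{|\hat\theta_n(x)-E\hat\theta_n(x)|}{\sigma S_n(x)}\le u\Big)\to1-e^{-u^2/2}.$$

**Proof.** Put $t=\pi x$ and $f_k=e^{\tau(M-k)^2}\sin((M-k)t)$ for $0\le k<M$. The function $h=(f_0^2+f_1^2)^{1/2}$ is positive on $(0,\pi)$. From
$$\sin((M-k)t)\sin t=\sin((M-1)t)\sin(kt)-\sin(Mt)\sin((k-1)t)$$
and $|\sin kt|\le k\sin t$ we get
$$|f_k|\le\delta_kh,\qquad \delta_k=2ke^{-\tau(k-1)M},\qquad 2\le k<M.$$
Note that $\sum_{k\ge2}\delta_k\to0$. Write $\xi_j$ for the coefficient of the $j$th basis function in (1). The standardized process equals $\sum_k f_k\xi_{M-k}/(\sum_kf_k^2)^{1/2}$. Uniformly in $t$, it differs from
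$$(f_0\xi_M+f_1\xi_{M-1})/h\tag{2}$$
by at most $\sum_{k\ge2}\delta_k(|\xi_{M-k}|+|\xi_M|+|\xi_{M-1}|)=o_P(1)$. The basis functions are bounded, so Lindeberg's theorem shows that $(\xi_M,\xi_{M-1})$ is asymptotically standard normal. This proves the first claim.

For large $M$, the set $\pi I$ contains an interval $[j\pi/M,(j+1)\pi/M]$ with $1\le j\le M-2$. At its endpoints $f_0$ vanishes and $f_1$ has opposite signs. Hence the unit vector $(f_0,f_1)/h$ takes every direction, up to sign, on this interval. The supremum of the modulus of (2) is therefore exactly $(\xi_M^2+\xi_{M-1}^2)^{1/2}$, which proves the second claim. ∎

## 3. The heat equation on the square

### 3.1. The main result

Let $d=2$. We identify $\mathbb R^2$ with $\mathbb C$ and $\mathbb Z^2$ with the Gaussian integers, and put
$$\mathcal E(l)=\{k\in\mathbb Z^2:|k|^2=l\},\qquad r(l)=\#\mathcal E(l),\qquad\mathcal S=\{l\ge1:r(l)>0\}.$$
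The estimator changes only at cut-offs $L\in\mathcal S$, and densities of sets of cut-offs are taken relative to $\mathcal S$. With $N=\#\Phi_L$, the normalized maximal deviation on a set $I\subset[0,1]^2$ is
$$T_n=\frac{\sqrt n\,e^{-\tau L}}{\sigma\sqrt N}\,\sup_{x\in I}|\hat\theta_n(x)-E\hat\theta_n(x)|.$$
For the cut-offs used below, the integrated variance of $\hat\theta_n$ is $\sigma^2n^{-1}e^{2\tau L}(N+o(1))$. Thus $T_n$ measures the deviation in units of the root mean variance. In case (P) the variance does not depend on $x$.

A prime $p\equiv1\pmod4$ is called *split*. For $L\ge3$ let
$$y(L)=\exp\{(\log\log L)^5\},$$
and write $L=ab$, where $b$ collects the split prime factors of $L$ that exceed $y(L)$. Let $\mathcal E^+(a)$ contain one point from each pair $\pm k\in\mathcal E(a)$. Let $Z_k,Z_k'$ be independent standard normal variables, and let $\|\cdot\|$ be the supremum norm over $t\in\mathbb R^2$. We define
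$$\begin{aligned}
\text{(D)}\quad& W=2\,\Big\|\sum_{k\in\mathcal E^+(a)}Z_k\cos(k\cdot t)\Big\|,&&\nu=r(a)/2,\\
\text{(P)}\quad& W=\sqrt2\,\Big\|\sum_{k\in\mathcal E^+(a)}\big(Z_k\cos(k\cdot t)+Z_k'\sin(k\cdot t)\big)\Big\|,&&\nu=r(a).
\end{aligned}\tag{3}$$
In both cases $W$ is a function of $\nu$ normal variables. The constants in the limit theorem are
$$\mu_L=EW/\nu,\qquad s_L^2=\operatorname{Var}W/\nu.$$

**Theorem 2.** *There is a set $\mathcal L\subset\mathcal S$ of density one, not depending on $T_0$, $I$ or the error distribution, such that the following holds in cases (D) and (P).*

*(a) Let $I\subset[0,1]^2$ be a fixed set with non-empty interior, and suppose that $E\epsilon^2\log(2+|\epsilon|)<\infty$. If $L=L_n\in\mathcal L$, $L\to\infty$ and $4L<n$, then*
$$\frac{T_n-\mu_L\sqrt N}{s_L}\to N(0,1)$$
*in distribution, and $T_n=(\log L)^{(\log2)/4+o_P(1)}$.*

*(b) For every $\delta>0$ there is $c_\delta>0$ such that $\mu_L,s_L\in[c_\delta,2]$ for all $L\in\mathcal S$ outside a set of upper density at most $\delta$.*

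*(c) The set $\mathcal L_0=\{L\in\mathcal L:a=1\}$ is infinite, and the ratio of its consecutive elements tends to one. For $L\in\mathcal L_0$,*
$$\text{(D)}\quad\mu_L=\sqrt{8/\pi},\quad s_L^2=4-8/\pi;\qquad\qquad\text{(P)}\quad\mu_L=\sqrt\pi/2,\quad s_L^2=2-\pi/2.$$

Since the statistician chooses the cut-off, part (c) means that explicit constants can always be obtained by changing $L$ by a factor $1+o(1)$.

We prove a deterministic additivity theorem in section 3.2. In section 3.3 we define $\mathcal L$ and show that it has density one. The proof of theorem 2 is completed in section 3.4.

### 3.2. Additivity of the supremum norm

For each split prime $p$, fix a Gaussian prime $\varpi_p$ with $|\varpi_p|^2=p$. Let $L_*$ be the largest divisor of $L\in\mathcal S$ composed of split primes, and let $L_{<Q}$ be the largest divisor composed of split primes less than $Q$. Unique factorization in $\mathbb Z[i]$ gives [9, chapter XVI]
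$$\mathcal E(L)=g\,\mathcal E(L_*)\ \text{ for some } g\in\mathbb Z[i],\qquad r(L)=4\prod_{p^e\|L_*}(e+1).\tag{4}$$

Let $\Sigma_H(v)$ be the set of sums of at most $H$ elements of $\mathcal E(v)$, where repetitions and the empty sum are allowed. Put
$$H(p)=\lceil\exp\{(\log p)^{1/4}\}\rceil.$$
Suppose that $v$ is composed of split primes and that $p$ is split. We call the pair $(v,p)$ *resonant* if
$$\varpi_pA_1+\bar\varpi_pA_2+A_3=0\tag{5}$$
for some $A_1,A_2\in\Sigma_{H(p)}(v)$ and $A_3\in\Sigma_{H(p)}(1)$, not all zero.

**Lemma 1.** *Suppose that $(v,p)$ is not resonant, and let $H=H(p)$. Let $f_1,f_2,f_3$ be real trigonometric polynomials with frequencies in $\varpi_p\mathcal E(v)$, $\bar\varpi_p\mathcal E(v)$ and $\mathcal E(1)$, respectively. Then there is a point $t$ such that*
$$f_i(t)\ge\Big(1-\frac{C\log(vpH)}{H}\Big)\|f_i\|,\qquad i=1,2,3,$$
*where $C$ is an absolute constant.*

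**Proof.** All the frequencies $k$ have $k_1+k_2$ odd. Hence translation by $(\pi,\pi)$ changes the sign of $f_i$, and $\max f_i=\|f_i\|$. Put $g_i=(1+f_i/\|f_i\|)/2$, or $g_i=1$ if $f_i=0$. Then $0\le g_i\le1$ and $\max g_i=1$.

Let $R=\sqrt{vp}$. By Bernstein's inequality, $g_i$ has Lipschitz constant at most $R/2$, so that $g_i^H\ge1/2$ on a disc of radius $1/(RH)$. The mean of $g_i^H$ over $[0,2\pi]^2$ is therefore at least $c(RH)^{-2}$.

The frequencies of $g_1^H$, $g_2^H$ and $g_3^H$ lie in $\varpi_p\Sigma_H(v)$, $\bar\varpi_p\Sigma_H(v)$ and $\Sigma_H(1)$. Since (5) has only the trivial solution, the mean of $(g_1g_2g_3)^H$ is the product of the three means. Consequently there is a point $t$ with
$$g_1(t)g_2(t)g_3(t)\ge\big(c(RH)^{-6}\big)^{1/H}\ge1-C\log(RH)/H.$$
Each factor is at most one, so each factor satisfies the same lower bound. ∎

We call $L\in\mathcal S$ *$y$-regular* if every split prime $p>y$ dividing $L$ satisfies the following conditions.

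**(R1)** $p^2$ does not divide $L$.

**(R2)** $r(L_{<p})\le(\log p)^{2/3}$.

**(R3)** The pair $(L_{<p},p)$ is not resonant.

For such an $L$, let $p_1<\dots<p_w$ be its split prime factors above $y$, and put $b=p_1\cdots p_w$ and $a=L/b$. For $y=y(L)$ this agrees with section 3.1. Let $\Gamma$ be the set of the $2^w$ products $\beta_1\cdots\beta_w$ with $\beta_i\in\{\varpi_{p_i},\bar\varpi_{p_i}\}$. Then $\mathcal E(L)$ is the disjoint union of the blocks $\beta\mathcal E(a)$, $\beta\in\Gamma$. A real trigonometric polynomial $f$ with frequencies in $\mathcal E(L)$ decomposes accordingly into real components, $f=\sum_{\beta\in\Gamma}f_\beta$.

**Theorem 3.** *There is an absolute constant $y_0$ with the following property. Let $y\ge y_0$, let $L$ be $y$-regular, and put $\eta=\exp\{-\frac12(\log y)^{1/4}\}$. Then every real trigonometric polynomial $f$ with frequencies in $\mathcal E(L)$ satisfies*
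$$(1-\eta)\sum_{\beta\in\Gamma}\|f_\beta\|\le\|f\|\le\sum_{\beta\in\Gamma}\|f_\beta\|.$$
*If $b>1$, the same bounds hold for the supremum of $|f|$ over any closed disc of radius $\pi\sqrt\eta$.*

**Proof.** Only the lower bound for $b>1$ needs proof. We have $(gk)\cdot t=k\cdot(\bar gt)$ for any non-zero Gaussian integer $g$. The substitution $t\mapsto\bar gt$ preserves supremum norms and maps a disc onto a disc of at least the same radius. By (4) we may therefore assume that $L=L_*$.

Let $\eta_i$ be the relative error in lemma 1 for the pair $(L_{<p_i},p_i)$. By (4) and (R2), the number $L_{<p_i}$ has at most $\log p_i$ prime factors, counted with multiplicity, and $2^i\le r(L_{<p_i})\le\log p_i$. Hence, if $y_0$ is large,
$$\eta_i\le\frac{C(\log p_i)^2}{H(p_i)}\le C2^{-i}(\log p_i)^3\exp\{-(\log p_i)^{1/4}\}\le2^{-i}\eta.\tag{6}$$

We show by induction on $w$ that $\|f\|\ge\prod_{i\le w}(1-\eta_i)\sum_\beta\|f_\beta\|$. This is trivial for $w=0$. For $w\ge1$, put $p=p_w$ and $v=L/p=L_{<p}$. The number $v$ is again $y$-regular, and
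$$f(t)=h_1(\bar\varpi_pt)+h_2(\varpi_pt),$$
where $h_1$ and $h_2$ have frequencies in $\mathcal E(v)$. Given a centre $t^0$, apply lemma 1 to these two summands and to $f_3(t)=\cos(t_1-t_1^0)+\cos(t_2-t_2^0)$. We obtain a point $t$ with
$$f(t)\ge(1-\eta_w)(\|h_1\|+\|h_2\|),\qquad f_3(t)\ge2(1-\eta).$$
Up to the substitutions above, the components of $h_1$ and $h_2$ are exactly the $f_\beta$. The induction hypothesis and (6) now give
$$f(t)\ge\prod_{i\le w}(1-\eta_i)\sum_\beta\|f_\beta\|\ge(1-\eta)\sum_\beta\|f_\beta\|.$$
Finally, $1-\cos s\ge2s^2/\pi^2$ for $|s|\le\pi$. After translating $t$ by a period, the inequality for $f_3$ therefore gives $|t-t^0|\le\pi\sqrt\eta$. ∎

### 3.3. Counting the admissible cut-offs

Let $B(X)=\#(\mathcal S\cap[1,X])$. Besides the prime number theorem and Mertens' estimate for the split primes, we use three classical results.

* Landau's theorem [12] gives $B(X)\asymp X/\sqrt{\log2X}$ for $X\ge1$.
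* If $\psi$ is multiplicative and $0\le\psi(p^e)\le e+1$ for all prime powers, then [15, theorem III.3.5] gives
$$\sum_{l\le X}\psi(l)\le\frac{CX}{\log X}\exp\Big(\sum_{p\le X}\frac{\psi(p)}p\Big),\qquad X\ge2.\tag{7}$$
* Rieger's sieve bound [14] states that, uniformly in $j\ge1$ and $X\ge2$,
$$\#\{l\le X:\ l\in\mathcal S,\ l+j\in\mathcal S\}\le\frac{CX}{\log X}\prod_{p\mid j,\ p\equiv3\,(4)}\Big(1+\frac1p\Big).\tag{8}$$

If $D$ is composed of split primes and divides $L\in\mathcal S$, then $L/D\in\mathcal S$. Landau's theorem therefore implies
$$\#\{L\in\mathcal S:\ L\le X,\ D\mid L\}\le CB(X)\frac{\sqrt{\log2D}}{D}.\tag{9}$$
Next we apply (7) to $1_{\mathcal S}(L)\,r(L_{<Q})/4$ and to $1_{\mathcal S}(L)(r(L)/4)^u$. For $X,Q\ge3$ and $|u|\le1$ this yields
$$\sum_{L\in\mathcal S,\,L\le X}r(L_{<Q})\le CB(X)\sqrt{\log Q},\tag{10}$$
$$\sum_{L\in\mathcal S,\,L\le X}r(L)^u\le CB(X)(\log X)^{(2^u-1)/2}.\tag{11}$$

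**Lemma 2.** *Let $X,y\ge3$. At most $CB(X)(\log y)^{-1/6}$ elements of $\mathcal S\cap[1,X]$ violate (R2) at some split prime factor $p>y$. Of the remaining elements, at most $CB(X)y^{-1/5}$ fail to be $y$-regular.*

**Proof.** Suppose that (R2) fails at $p$, where $2^{j-1}<\log p\le2^j$. Then $r(L_{<Q})>2^{2(j-1)/3}$ for $Q=\exp(2^j)$. By (10), this happens for at most $CB(X)2^{-j/6}$ values of $L$. Summation over $2^j>\log y$ proves the first claim.

By (9), condition (R1) fails for at most $CB(X)\sum_{p>y}p^{-2}\sqrt{\log p}\le CB(X)y^{-1/2}$ values.

Now suppose that (R2) holds and (R3) fails at a prime $p\in(P,2P]$. Then $v=L_{<p}$ is composed of split primes below $2P$, and $r(v)\le(\log2P)^{2/3}$. Fix such a $v$. The number of triples $(A_1,A_2,A_3)$ that can occur in (5), for any $p\le2P$, is at most
$$(H(2P)+1)^{2r(v)+4}\le\exp\{C(\log P)^{11/12}\}\le CP^{1/4}.$$

For a non-zero triple, consider the equation $\zeta A_1+\bar\zeta A_2+A_3=0$ in $\zeta\in\mathbb C$. If $A_1=A_2=0$, it has no solution. Otherwise $\zeta\mapsto\zeta A_1+\bar\zeta A_2$ is a non-zero real-linear map, and the solutions lie on a line. A line contains at most $C\sqrt P$ Gaussian integers with $|\zeta|^2\le2P$. Hence $(v,p)$ is resonant for at most $CP^{3/4}$ primes $p\in(P,2P]$.

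For each of these primes we apply (9) with $D=vp$, noting that $\log 2D\le C(\log P)^2$. The number of $L$ in question is at most
$$CB(X)\,P^{3/4}\,\frac{\log P}{P}\sum_v\frac1v\le CB(X)P^{-1/4}(\log P)^2,$$
because $\sum_v1/v\le\prod_{p<2P}(1-1/p)^{-1}\le C\log P$. Summation over $P=2^jy$, $j\ge0$, completes the proof. ∎

We now define $\mathcal L$ as the set of all $L\in\mathcal S$, $L\ge3$, with the following properties.

**(A1)** $L$ is $y(L)$-regular, and $r(a)\le(\log\log L)^5$.

**(A2)** $\big|\log r(L)-\frac{\log2}{2}\log\log L\big|\le(\log\log L)^{3/4}$.

**(A3)** $r(L-j)=0$ for $1\le j\le(\log L)^{1/4}$, and $r(L-j)\le j^2\log L$ for $1\le j\le L$.

**Lemma 3.** *The set $\mathcal L$ has density one in $\mathcal S$. For each $\delta\in(0,1]$ and all large $X$, the interval $(X,(1+\delta)X]$ contains an element of $\mathcal L_0$.*

**Proof.** We count the exceptions in $\mathcal S\cap(X,2X]$. Put $\ell=\log\log X$.

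Lemma 2 with $y=y(X)$, and (10) with $Q=2y(2X)$, show that (A1) fails for $o(B(X))$ values.

For $|u|\le1$ we have $(2^u-1-u\log2)/2\le u^2/4$. Markov's inequality and (11) with $u=\pm\ell^{-1/4}$ therefore show that (A2) fails for at most $CB(X)\exp(-\frac34\sqrt\ell)$ values.

The product in (8) is at most $\sum_{e\mid j}1/e$, which has bounded mean over $j$. So the first part of (A3) fails for at most $CB(X)(\log X)^{-1/4}$ values. Since $\sum_{l\le2X}r(l)\le CX$, the second part fails for at most $\sum_jCX/(j^2\log X)\le CB(X)(\log X)^{-1/2}$ values. Summation over dyadic intervals proves that $\mathcal L$ has density one.

For the second claim let $y=y(2X)$, so that $\log y\sim\ell^5$. Let $\mathcal R$ be the set of positive integers composed of split primes above $y$. By Landau's theorem, and by factoring each element of $\mathcal S$ into its part in $\mathcal R$ and the rest,
$$c\sqrt{\log X}\le\sum_{l\in\mathcal S,\ l\le X^{1/3}}\frac1l\le C\sqrt{\log y}\sum_{l\in\mathcal R,\ l\le X^{1/3}}\frac1l.$$
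Consider the products $lp$, where $l\in\mathcal R$, $l\le X^{1/3}$, and $p$ is a split prime in $(X/l,(1+\delta)X/l]$. They are distinct and belong to $\mathcal R$. The prime number theorem thus gives
$$\#\big(\mathcal R\cap(X,(1+\delta)X]\big)\ge c\,\delta B(X)(\log y)^{-1/2}.\tag{12}$$

For $Q>y$, applying (7) to $1_{\mathcal R}(L)\,r(L_{<Q})/4$ improves (10) by a factor $1/\log y$ when the sum is restricted to $\mathcal R$. As in lemma 2, it follows that (R2) fails for at most $CB(X)(\log y)^{-7/6}$ elements of $\mathcal R\cap[1,2X]$. By lemma 2 and the estimates above, (R1), (R3), (A2) and (A3) exclude only $o(B(X)/\log y)$ further values. Both counts are negligible compared with (12). Each remaining $L$ has $a=1$ and belongs to $\mathcal L$. ∎

### 3.4. Variance and asymptotic normality

We first bound the moments of $W$. By (3), $W=W(Z)$ is a norm of a standard normal vector $Z\in\mathbb R^\nu$. Parseval's identity and the triangle inequality give
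$$|Z|_2\le W(Z)\le2|Z|_1\le2\sqrt\nu\,|Z|_2.$$
In particular $W$ is Lipschitz with constant $2\sqrt\nu$. The Gaussian Poincaré and concentration inequalities yield
$$\operatorname{Var}W\le4\nu,\qquad E|W-EW|^3\le C\nu^{3/2}.\tag{13}$$
The length and direction of $Z$ are independent, and $\operatorname{Var}|Z|_2\ge c$ uniformly in $\nu$. Conditioning on the length gives
$$\operatorname{Var}W\ge\operatorname{Var}(|Z|_2)\Big(\frac{EW}{E|Z|_2}\Big)^2\ge\frac{c(EW)^2}{\nu}.$$
Consequently
$$c\nu^{-1/2}\le\mu_L\le2,\qquad c\mu_L\le s_L\le2.\tag{14}$$

We also need Bentkus' theorem [3]. If $X_1,\dots,X_n$ are independent centred vectors in $\mathbb R^N$ whose sum has identity covariance, and $Z^{(N)}$ is standard normal in $\mathbb R^N$, then
$$\sup_{A\text{ convex}}\Big|P\Big(\sum_iX_i\in A\Big)-P(Z^{(N)}\in A)\Big|\le CN^{1/4}\sum_iE|X_i|_2^3.\tag{15}$$

**Proof of theorem 2.** The set $\mathcal L$ has density one by lemma 3. For part (a), let $L\in\mathcal L$ be large. By (A1) and (A2) we have $r(a)<r(L)$, so that $b>1$. In particular $L$ is not a square, and no point of $\mathcal E(L)$ lies on an axis. Thus $N=r(L)/4$ in case (D), and $N=r(L)$ in case (P). From (A1), (A2) and (14),
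$$N=(\log L)^{(\log2)/2+o(1)},\qquad\nu\le(\log\log L)^5,\qquad s_L\ge c(\log\log L)^{-5/2}.\tag{16}$$

*Step 1: the blocks.* Let $\xi=(\xi_\phi)_{\phi\in\Phi_L}$ and $F=\sum_{\phi\in\Phi_L}\xi_\phi\phi$. We regard $F$ as a function of $t=\pi x$ in case (D), and of $t=2\pi x$ in case (P). It has frequencies in $\mathcal E(L)$. We claim that
$$G(\xi):=\frac1{\sqrt N}\sum_{\beta\in\Gamma}\|F_\beta\|=\frac1{\sqrt N}\sum_{i=1}^{N/\nu}W(\xi^{(i)}),\tag{17}$$
where the vectors $\xi^{(i)}\in\mathbb R^\nu$ are disjoint groups of coordinates of $\xi$, up to fixed signs.

In case (P), this follows by substituting $t\mapsto\bar\beta t$ in each block. In case (D), the basis functions are $\cos(\bar k\cdot t)-\cos(k\cdot t)$. Conjugation exchanges the distinct blocks $\beta\mathcal E(a)$ and $\bar\beta\mathcal E(a)$. Hence $F_\beta$ is a cosine polynomial whose coefficients are, up to sign, $r(a)/2$ distinct coordinates of $\xi$, and $F_{\bar\beta}(t)=-F_\beta(\bar t)$. Different conjugate pairs of blocks use different coordinates. Each pair contributes $2\|F_\beta\|$, which proves (17).

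The function $G$ is convex, and
$$|G(\xi)-G(\xi')|\le2N^{-1/2}|\xi-\xi'|_1,\qquad EG(\xi)\le2\sqrt N.\tag{18}$$

*Step 2: reduction to the block sum.* We apply theorem 3 with $y=y(L)$, so that $\eta=\exp\{-\frac12(\log\log L)^{5/4}\}$. For large $L$, the rescaled set $I$ contains a disc of radius $\pi\sqrt\eta$. The basis functions are bounded by $2$, and $\#\Phi_l\le r(l)$. From (1), (18) and (A3) we obtain
$$E|T_n-G(\xi)|\le2\eta\sqrt N+2\sum_{j=1}^Le^{-\tau j}r(L-j)=O(1/\log L)=o(s_L).\tag{19}$$

*Step 3: truncation.* Let $\epsilon_z'$ be the centred version of $\epsilon_z1\{|\epsilon_z|\le n^{1/4}\}$, and let $\sigma'^2$ be its variance. The moment condition gives $\operatorname{Var}(\epsilon_z-\epsilon_z')\le C/\log n$, and hence
$$E(\epsilon_z/\sigma-\epsilon_z'/\sigma')^2\le C/\log n.$$
Define $\xi'$ as in (1), with $\epsilon_z'/\sigma'$ in place of $\epsilon_z/\sigma$. By (16), (18) and $L<n$,
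$$E|G(\xi)-G(\xi')|\le C(N/\log n)^{1/2}=O\big((\log L)^{-1/4}\big)=o(s_L).\tag{20}$$

*Step 4: normal approximation.* The vector $\xi'$ has identity covariance. It is a sum of $n$ independent centred vectors, each of length at most $C\sqrt Nn^{-1/4}$. The sublevel sets of $G$ are convex, so (15) gives
$$\sup_u\big|P(G(\xi')\le u)-P(G(Z^{(N)})\le u)\big|\le CN^{7/4}n^{-1/4}\to0.\tag{21}$$
By (17), $\sqrt N\,G(Z^{(N)})$ is a sum of $N/\nu$ independent copies of $W$. It has mean $N\mu_L$ and variance $Ns_L^2$. By (13) and (14), its Lyapunov ratio is at most
$$\frac{C(N/\nu)\,\nu^{3/2}}{(Ns_L^2)^{3/2}}\le\frac{C\nu^2}{\sqrt N}\to0.$$
Thus $(G(Z^{(N)})-\mu_L\sqrt N)/s_L\to N(0,1)$. Together with (19)–(21), this proves the limit in (a). The order of $T_n$ follows from (14) and (16).

For part (b), fix $y\ge y_0$. By lemma 2 and (10), all $L\in\mathcal S$ outside a set of upper density $C(\log y)^{-1/6}$ are $y$-regular and satisfy $r(L_{<2y})\le\log y$. For such an $L$ with $y(L)\ge y$, the number $a$ in (3) is also $y$-regular. Its blocks at the threshold $y$ have at most $\log y$ elements. The supremum norm of a trigonometric polynomial bounds each of its Fourier coefficients. Hence theorem 3 gives
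$$\|f\|\ge\frac{c}{\log y}\sum_k|\hat f(k)|$$
for every real $f$ with frequencies in $\mathcal E(a)$. It follows that $\mu_L\ge c/\log y$. Taking $y$ large and using (14) proves (b).

The first assertion of (c) is contained in lemma 3. If $a=1$, we may take $\mathcal E^+(a)=\{(1,0),(0,1)\}$, and the maximization in (3) separates in $t_1$ and $t_2$. In case (D) we get $W=2(|Z_1|+|Z_2|)$ and $\nu=2$. In case (P) we get $W=\sqrt2(R_1+R_2)$ and $\nu=4$, where $R_1,R_2$ are independent Rayleigh variables with mean $\sqrt{\pi/2}$ and variance $2-\pi/2$. The stated constants follow. ∎

The singular values enter the proof only in (19). Theorem 2 therefore holds for any operator with the same eigenfunctions and with eigenvalues $\lambda_l>0$ on $\Phi_l$ such that $\sup_l\lambda_{l+1}/\lambda_l<1$, once $e^{-\tau L}$ is replaced by $\lambda_L$ in $T_n$. Also, $G$ does not depend on $I$. By (19), the statistics $T_n$ for two disjoint subsquares differ by $o_P(s_L)$.

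## 4. Confidence bands

### 4.1. Estimation of the bias and of the error variance

Let $\theta_\phi=\langle\theta,\phi\rangle$. On the design, each coordinate of a frequency matters only modulo $2m$ and up to sign in case (D), and only modulo $m$ in case (P), apart from a sign of the function itself. Hence an omitted basis function has a non-zero empirical inner product with at most one retained basis function, and this inner product has modulus at most $2$. The omitted function also has the smaller singular value. It follows that
$$\sup_x|E\hat\theta_n(x)-\theta(x)|\le6\sum_{l>L}\sum_{\phi\in\Phi_l}|\theta_\phi|.\tag{22}$$
In the setting of section 2.2, the inequality $|\sin(j\pi x)|\le j\sin(\pi x)$ gives in the same way
$$|E\hat\theta_n(x)-\theta(x)|\le C\sin(\pi x)\sum_{j>M}j|\theta_j|.\tag{23}$$

Let $\hat\sigma^2$ be the average of $(Y_z-Y_{z'})^2/2$ over at least $n/4$ disjoint pairs of neighbouring design points. The functions $K\theta$ are uniformly Lipschitz when $\theta$ ranges over a bounded subset of $L_2$, so the signal contributes $O_P(1/m)$ to $\hat\sigma^2$.

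Suppose that $E\epsilon^2\log(2+|\epsilon|)<\infty$, and truncate the independent variables $(\epsilon_z-\epsilon_{z'})^2/2$ at $\sqrt n$. The discarded part has mean $O(1/\log n)$, and the truncated average has variance $O(n^{-1/2})$. Therefore
$$\hat\sigma/\sigma=1+O_P(1/\log n),\tag{24}$$
uniformly on bounded subsets of $L_2$.

### 4.2. Bands for the initial state

Let $\alpha\in(0,1)$, and let $q_{1-\alpha}$ be the standard normal $(1-\alpha)$-quantile. In the settings of theorems 1 and 2, respectively, we consider the bands
$$\hat\theta_n(x)\pm\hat\sigma S_n(x)\sqrt{2\log(1/\alpha)},\qquad x\in(0,1),\tag{25}$$
$$\hat\theta_n(x)\pm\frac{\hat\sigma e^{\tau L}}{\sqrt n}\big(\mu_LN+q_{1-\alpha}s_L\sqrt N\big),\qquad x\in[0,1]^2.\tag{26}$$

**Corollary 1.** *Suppose that $E\epsilon^2\log(2+|\epsilon|)<\infty$, and let $\Theta=\{K^\gamma h:\|h\|_{L_2}\le\varrho\}$ for some $\gamma,\varrho>0$. Choose $L=M^2$ for (25) and $L\in\mathcal L$ for (26), in such a way that*
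$$\frac{2\tau L}{\log n}\to\kappa\in\Big(\frac1{1+\gamma},1\Big).$$
*Then the probability that the band contains the whole graph of $\theta$ tends to $1-\alpha$, uniformly in $\theta\in\Theta$. The maximal width of the band is $\hat\sigma\,n^{-(1-\kappa)/2+o(1)}$.*

**Proof.** By the Cauchy–Schwarz inequality, the sums in (22) and (23) are at most $n^{-\gamma\kappa/2+o(1)}$, uniformly on $\Theta$.

For $d=1$ we have $\sin t\le|\sin Mt|+|\sin(M-1)t|$, and hence
$$S_n(x)\ge n^{-1/2}e^{\tau(M-1)^2}\sin(\pi x)=n^{-(1-\kappa)/2+o(1)}\sin(\pi x).$$
For $d=2$, the scale of the fluctuations is $n^{-1/2}e^{\tau L}s_L\sqrt N=n^{-(1-\kappa)/2+o(1)}$. Since $\gamma\kappa>1-\kappa$, the bias is negligible in both cases.

By (24), $\hat\sigma$ is consistent, which suffices for (25). In (26), replacing $\sigma$ by $\hat\sigma$ changes the critical value for $T_n$ by $O_P(\sqrt N/\log n)=o_P(s_L)$. The process (1) does not depend on $\theta$, so theorems 1 and 2 give the uniform coverage. The widths are read off from (25) and (26). ∎

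By theorem 2(c), the cut-off in (26) can be taken in $\mathcal L_0$ for all large $n$, and the band is then fully explicit. Classes with polynomially decaying coefficients, as considered in [6], can be handled by adding a bound for the right-hand side of (22) to the half-width. Whenever this bound is finite, the asymptotic coverage is at least $1-\alpha$.

## 5. Discussion

We have replaced pointwise asymptotic normality of the spectral cut-off estimator by limit laws for its maximal deviation. On the interval, two Fourier coefficients determine the limit. On the square, for almost all cut-offs, the maximum behaves like a sum of many independent block maxima. By the convergence of types theorem, no centring and scaling can then produce a Gumbel or a Rayleigh limit.

Theorem 2 makes no statement about the limit along the exceptional cut-offs. In case (D) it concerns bands of constant width. Pointwise standardization is a different problem there, because lower eigenspaces matter near the common zeros of the leading eigenfunctions.

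The multiplicity $N$ grows slowly, so the normal quantile in (26) should be read as an asymptotic value. At moderate sample sizes it is preferable to simulate the maximum of (1) with Gaussian coefficients.

Finally, our argument needs the multiplicity to be smaller than $\log L$. On the cube in three or more dimensions it is typically a power of $L$, and the limit law in that case is not determined here.

## References

[1] Babii A 2020 Honest confidence sets in nonparametric IV regression and other ill-posed models *Econom. Theory* **36** 658–706

[2] Benatar J, Marinucci D and Wigman I 2020 Planck-scale distribution of nodal length of arithmetic random waves *J. Anal. Math.* **141** 707–49

[3] Bentkus V 2005 A Lyapunov-type bound in $\mathbb R^d$ *Theory Probab. Appl.* **49** 311–23

[4] Bickel P J and Rosenblatt M 1973 On some global measures of the deviations of density function estimates *Ann. Stat.* **1** 1071–95

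[5] Birke M, Bissantz N and Holzmann H 2010 Confidence bands for inverse regression models *Inverse Problems* **26** 115020

[6] Bissantz N and Holzmann H 2008 Statistical inference for inverse problems *Inverse Problems* **24** 034009

[7] Bombieri E and Bourgain J 2015 A problem on sums of two squares *Int. Math. Res. Not.* **2015** 3343–407

[8] Chen X and Christensen T M 2018 Optimal sup-norm rates and uniform inference on nonlinear functionals of nonparametric IV regression *Quant. Econ.* **9** 39–84

[9] Hardy G H and Wright E M 2008 *An Introduction to the Theory of Numbers* 6th edn (Oxford: Oxford University Press)

[10] Kato K and Sasaki Y 2018 Uniform confidence bands in deconvolution with unknown error distribution *J. Econom.* **207** 129–61

[11] Krishnapur M, Kurlberg P and Wigman I 2013 Nodal length fluctuations for arithmetic random waves *Ann. Math.* **177** 699–737

[12] Landau E 1908 Über die Einteilung der positiven ganzen Zahlen in vier Klassen nach der Mindestzahl der zu ihrer additiven Zusammensetzung erforderlichen Quadrate *Arch. Math. Phys.* **13** 305–12

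[13] Proksch K, Bissantz N and Dette H 2015 Confidence bands for multivariate and time dependent inverse regression models *Bernoulli* **21** 144–75

[14] Rieger G J 1965 Aufeinanderfolgende Zahlen als Summen von zwei Quadraten *Indag. Math.* **27** 208–20

[15] Tenenbaum G 2015 *Introduction to Analytic and Probabilistic Number Theory* 3rd edn (Providence, RI: American Mathematical Society)

[16] van Es B and Gugushvili S 2008 Weak convergence of the supremum distance for supersmooth kernel deconvolution *Stat. Probab. Lett.* **78** 2932–8
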